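# Minimum principle sufficiency and strongly polynomial time

Claude

*Autonomous unpublished manuscript*

A convex program has the minimum principle sufficiency (MPS) property if linearizing its objective at a solution leaves the solution set unchanged. Over a polyhedron this property yields finite termination, and we ask whether the work can be bounded by a polynomial in the dimensions alone. For an integer constraint matrix, we solve every differentiable convex program with the MPS property in a number of arithmetic operations and gradient evaluations polynomial in the size of that matrix. Our principal result is that the dependence on the matrix entries cannot be removed, provided that learning with errors is hard for polynomial moduli. Specifically, consider polynomial objectives of degree five that are convex on the feasible polytope. Under that hypothesis, no algorithm that is strongly polynomial on these programs, using only the four arithmetic operations and comparisons, solves all those with the MPS property, even to within distance 1/3. Yet the latter programs are solvable exactly in polynomial time, at a vertex that can be computed and verified from an optimal basis in strongly polynomial time.

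*Key words:* Minimum principle, weak sharp minima, finite termination, strongly polynomial algorithms.

## 1. Introduction

Ferris and Mangasarian [6] singled out the convex programs that have the same solutions as their linearization at a solution, and called this property minimum principle sufficiency (MPS). They showed that if such a program has a polyhedral feasible region and feasible points $x^k$ converge to a solution, then from some index $K$ on, the solutions of the linearized problem at $x^k$ are exact solutions. Nothing bounds $K$. Consider, on the unit square,

$$f(x)=\tfrac12(x_1-x_2)^2+\tfrac12x_2^2+\delta(x_1+x_2),\qquad \delta>0.$$

The origin is the solution and the MPS property holds, but the linearization at $(2^{-k},0)$ returns the vertex $(0,1)$ as long as $2^{-k}>\delta$. Our question is whether a better method can remove all such dependence on the data. Does the MPS property make a convex program solvable in strongly polynomial time?

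Finite termination was developed further in [1, 4], and bounds that involve a margin like $\delta$ are given in [3]. The methods of Grötschel, Lovász and Schrijver [10] and of Jiang [14] need no margin, but their work depends on the encoding length of the solution. Tardos [19] solved linear programs with work that depends only on the constraint matrix. Strongly polynomial bounds for classes of nonlinear programs followed in [9, 20, 5]. A strongly polynomial algorithm for all linear programs has recently been reported; see [21], where the first one is credited to OpenAI. We do not use that result.

The closest negative result is due to Hochbaum [12], who used Renegar's lower bound for approximating roots [17] to rule out strongly polynomial algorithms for general nonlinear allocation problems. That argument rests on the cost of computing a root to a prescribed accuracy. It does not apply under the MPS property, because some vertex is then a solution. Given an optimal basis, Gaussian elimination produces both the vertex and the multipliers that certify it.

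In Section 2 we show that Tardos's theorem holds for every differentiable convex objective with the MPS property (Theorem 3). This is a short consequence of known tools. It also gives polynomial time for polynomial objectives of fixed degree (Corollary 4).

The principal result, Theorem 9 of Section 3, concerns general matrices. It shows that a strongly polynomial algorithm for objectives of degree five, convex on the feasible region and with the MPS property, would solve a short integer relation problem within a polynomial factor. It would therefore break the learning with errors assumption [16] (Corollary 11). Theorem 10 is the counterpart for smooth functions that are convex on the whole space and are given by their gradients. The main tool, Lemma 5, says that the first nontrivial equality detected by a strongly polynomial algorithm has polynomial degree. In Koiran's weak model [15] a degree bound is imposed; here it is derived. We then build programs on which the algorithm must detect an equality if a short relation exists, and almost never does otherwise.

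Besides being conditional, the negative results have two restrictions. The bounds on work and length must also hold on convex inputs that lack the MPS property, although no answer is required there. The algorithm may reach its input only through arithmetic and comparisons, so unit-cost rounding and the reading of numerators or encoding lengths are excluded. The algorithm of Section 2 is of this kind.

We use the following notation. The scalar product is $\langle x,y\rangle$, also for matrices, and $\|x\|$ is the maximum norm. A rational number has *length* at most $L$ if its numerator and denominator in lowest terms are at most $2^L$ in absolute value. The length of a vector or matrix is the largest length of an entry. For a positive vector $\theta$ and an integer vector $z$ we write $\theta^z:=\prod_i\theta_i^{z_i}$.

## 2. Programs with integer constraint matrices

We consider the program

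$$\begin{aligned}&\text{minimize}\quad f(x)\\ &\text{subject to}\quad x\in S:=\{x\mid Ax\ge b,\ x\ge0\},\end{aligned}\tag{1}$$

where $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, and $f$ is differentiable on $\mathbb R^n$ and convex on $S$. Let $\bar S$ be its solution set. The program has the MPS property if $\bar S\ne\emptyset$ and

$$\operatorname*{argmin}_{x\in S}\langle\nabla f(\bar x),x\rangle\subseteq\bar S\qquad\forall\bar x\in\bar S.$$

The set on the left is a nonempty face of $S$, so $\bar S$ then contains a vertex. Our model of computation is that of [19].

**Definition 1.** A *step* of an algorithm is one of the following:

- an addition, subtraction, multiplication or division, applied to inputs, earlier results or the constants $0,1$;
- a *test*, which reports whether such a number is negative, zero or positive;
- a move of a Turing machine that directs the computation and sees only the dimensions and the outcomes of tests.

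An algorithm is *strongly polynomial* on a class of inputs if, on every input of the class that consists of $N$ rationals of length at most $L$, the number of steps is bounded by a polynomial in $N$ and all lengths are bounded by a polynomial in $N+L$.

We collect three known results. The third is the case of a single point in [10, Theorem 6.4.1].

**Theorem 2.** (i) [19] *A linear program with an integer constraint matrix can be solved in a number of steps polynomial in the dimensions and the length of that matrix, using numbers of length polynomial in the input size.*

(ii) [7] *Given $c\in\mathbb Q^k$ and an integer $U\ge2$, one can find an integer vector $\tilde c$ such that $\langle\tilde c,z\rangle$ and $\langle c,z\rangle$ have the same sign for all integer $z$ with $\sum_i|z_i|<U$. The number of steps and the length of $\tilde c$ are polynomial in $k+\log U$, and all numbers used have length polynomial in the input size.*

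(iii) [10] *Let $\bar z\in\mathbb Q^k$ be unknown, with a known bound $\varphi$ on its length. Suppose that an oracle recognizes $\bar z$ and, for each rational $z\ne\bar z$, returns an integer vector $c$ with $\langle c,\bar z-z\rangle<0$, whose length is bounded by a fixed polynomial in $k$, $\varphi$ and the length of $z$. Then a Turing machine finds $\bar z$ in time polynomial in $k+\varphi$.* □

A vertex of $S$ may be long because $b$ is. We therefore search for the matrix that maps $b$ to the vertex.

**Theorem 3.** *Let $A$ be an integer matrix of length at most $L_A$. There is an algorithm that either solves* (1) *or stops without an answer, after a number of steps and gradient evaluations polynomial in $m+n+L_A$. It solves* (1) *whenever $\bar S$ contains a vertex, and in particular under the MPS property.*

*Gradients are evaluated only at points of $S$ whose length is polynomial in the size of $(A,b)$. If these gradients are rational, all lengths are polynomial in that size and the lengths of the gradients.*

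**Proof.** Suppose that $v\in\bar S$ is a vertex. By Cramer's rule $v=\bar Xb$, where $\bar X\in\mathbb Q^{n\times m}$ has length at most a known polynomial $\varphi$ in $m+n+L_A$. We apply Theorem 2(iii) to $\bar X$.

Given a query $X$, put $x:=Xb$. If $x$ violates a constraint $\langle a,x\rangle\ge\beta$, let $c:=-a$. Otherwise let $c:=\nabla f(x)$ and solve $\min_{y\in S}\langle c,y\rangle$ by Theorem 2(i). By the minimum principle, $x$ solves this linear program exactly when $x\in\bar S$. In that case, which includes $X=\bar X$, we stop with $x$.

If we do not stop, then $\langle c,v-x\rangle<0$. This is clear for infeasible $x$, and for feasible $x$ it follows from $\langle c,v-x\rangle\le f(v)-f(x)<0$. Hence

$$\langle cb^{\mathrm T},\bar X-X\rangle<0.$$

A positive multiple of $\bar X-X$ is an integer matrix whose absolute entries sum to less than a known $U$, with $\log U$ polynomial in $mn$, $\varphi$ and the length of $X$. Theorem 2(ii) therefore turns $cb^{\mathrm T}$ into an answer of the kind required in Theorem 2(iii).

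If the search ends with a matrix $X$, we check $Xb$ in the same way. If $\bar S$ contains no vertex, the search may fail, and we abandon it at its time bound. In all cases that bound limits the length of the queries, which gives the statements on lengths. □

**Corollary 4.** *Programs* (1) *with the MPS property and a rational polynomial objective of fixed degree can be solved exactly in polynomial time. They can be solved in strongly polynomial time if $A$ is an integer matrix whose length is bounded by a fixed polynomial in $m+n$.*

**Proof.** Apply Theorem 3, after clearing the denominators of $A$ for the first statement. □

## 3. Programs with general constraint matrices

Fix an algorithm and the dimensions of its input $p\in\mathbb Q^N$, and cut it off after $T$ steps. Its possible runs form a tree with fewer than $3^T$ tests. At each test, the number examined is a rational function of $p$ determined by the earlier outcomes.

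A *proper tie* in the run at $p^0$ is a test whose function vanishes at $p^0$ but not identically. If the run has no proper tie, then all inputs near $p^0$ follow the same path, and the output is continuous at $p^0$.

Short numbers need not come from functions of low degree, because fractions may cancel at a particular input. The next lemma shows that this cannot happen at the first proper tie. Its last step is the determinant argument of Bombieri and Pila [2].

**Lemma 5.** *Let $p^0\in\mathbb Q^N$ have length at most $L$, a positive integer. Suppose that on each rational input in $p^0+[0,2^{-L}]^N$ of length at most $L'$, the algorithm stops within $T$ steps and uses numbers of length at most $\sigma(L')$, where $\sigma(L')\ge L'$ is an integer. Let $F=P/Q$, in lowest terms, be the function of the first proper tie in the run at $p^0$. Then the degree of $P$ in each variable is at most*

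$$D:=\sigma\bigl(L+35T\sigma(L)+1\bigr).$$

**Proof.** Put $s:=\sigma(L)$ and $J:=2^{7sT}$. Every nonzero number in the run at $p^0$ has absolute value in $[2^{-s},2^s]$.

Carry out the arithmetic operations that precede the tie at a complex input $p$ with $\|p-p^0\|\le1/J$. If the operands of an operation change by at most $\varepsilon\le2^{-s-1}$, its result changes by at most $2^{3s+2}\varepsilon\le2^{5s}\varepsilon$. By induction, no number changes by more than $2^{5sT}/J\le2^{-s-1}$. Thus $F$ is holomorphic and $|F|\le1$ on this closed polydisc. Real inputs in the polydisc follow the same path up to the tie, since each earlier test either keeps its nonzero sign or vanishes identically.

The grid $p^0+J^{-5}\{1,\dots,J\}^N$ lies both in the polydisc and in the cube of the hypothesis. Its points have length at most $L+35Ts+1$. Hence the values of $F$ on the grid have length at most $D$.

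Suppose that $P$ has degree $d>D$ in $p_1$. An operation at most doubles the degrees of numerators and denominators, so $P$ and $Q$ have total degree at most $2^T$, and $D<2^T$. Regard them as polynomials in $p_1$. The product of their leading coefficients and their resultant is a nonzero polynomial in $p_2,\dots,p_N$ of degree at most $4^{T+1}<J$. Fix grid values of these variables at which it does not vanish, and put

$$\psi(\xi):=F(p_1^0+J^{-5}\xi,p_2,\dots,p_N).$$

The reduced numerator of $\psi$ has degree $d$. Moreover, $\psi$ is holomorphic and bounded by $1$ for $|\xi|\le J^4$, and $\psi(1),\dots,\psi(J)$ have length at most $D$.

Let $\psi_1,\dots,\psi_{2D+2}$ be the functions $\xi^i$ and $\xi^i\psi(\xi)$, $0\le i\le D$. For any $\xi_1,\dots,\xi_{2D+2}\in\{1,\dots,J\}$, consider

$$\Delta(\zeta):=\det\bigl(\psi_i(\zeta\xi_j)\bigr),\qquad|\zeta|\le J^3.$$

Expand the rows in Taylor series. A term vanishes unless the powers of $\zeta$ taken from the rows are distinct, so $\Delta$ has a zero of order at least $(D+1)(2D+1)$ at the origin. On $|\zeta|=J^3$ we have

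$$|\Delta(\zeta)|\le(2D+2)!\,J^{4D(D+1)}\le J^{2D+2+4D(D+1)}.$$

By the Schwarz lemma,

$$|\Delta(1)|\le J^{-(D+1)(2D+1)}<2^{-D(2D+2)}.$$

Each column of $\Delta(1)$ has a common denominator of at most $2^D$. Therefore $\Delta(1)=0$.

As the $\xi_j$ were arbitrary, the functions $\psi_i$ are linearly dependent on $\{1,\dots,J\}$. So $U+V\psi$ vanishes there for some polynomials $U,V$ of degree at most $D$, not both zero. Its numerator has degree at most $D+2^T<J$, so it vanishes identically. Then $\psi=-U/V$, which contradicts $d>D$. □

We now define the problem that will be reduced to convex programming.

**Definition 6.** Let $C$ be a positive integer. An instance of the *short relation problem* $\mathrm{SR}(C)$ consists of an integer $\nu$ in unary, an integer matrix $G$ with at most $\nu$ rows and $\nu$ columns, and an integer vector $h$. All entries are less than $2^\nu$ in absolute value. The task is to distinguish two cases.

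(Yes) $Gz=h$ has an integer solution with $\|z\|\le\nu$.

(No) $Gz=z_0h$ has no integer solution with $0<\|(z,z_0)\|\le\nu^C$.

In the *learning with errors* problem [16], $q$ is a prime and $B\in\mathbb Z_q^{2k\times k}$ is uniformly random. One must distinguish a uniform vector $\tau\in\mathbb Z_q^{2k}$ from $\tau=Bs+\epsilon$, where $s$ is uniform and the entries of $\epsilon$ are independent rounded Gaussians. We take the standard deviation to be $\sqrt k$, so that $\|\epsilon\|\le k$ with probability tending to one. We say that learning with errors is *hard for polynomial moduli* if no randomized polynomial time algorithm distinguishes the two cases, with constant advantage for all large $k$, for any polynomially bounded sequence of primes $q(k)$.

**Lemma 7.** *If learning with errors is hard for polynomial moduli, then there is no $C$ for which $\mathrm{SR}(C)$ is solvable in randomized polynomial time.*

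**Proof.** Given $C$, put $\nu:=3k^2$ and let $q$ be the least prime above $(2\nu^C+1)^3$. Compute a matrix $H$ with at most $2k$ rows whose kernel modulo $q$ is the column space of $B$. Let $h:=H\tau\bmod q$, take the entries of $H$ and $h$ in $[0,q)$, and put $G:=[H\ \ qI]$. For large $k$ these data have the form required in Definition 6.

If $\tau=Bs+\epsilon$ and $\|\epsilon\|\le k$, then $H\epsilon+qz'=h$ for an integer vector with $\|z'\|\le2k^2+1\le\nu$. This is the Yes case.

Let $\tau$ be uniform, and suppose that $Hz+qz'=z_0h$ with $0<\|(z,z',z_0)\|\le\nu^C$. Then $z-z_0\tau$ lies in the column space of $B$ modulo $q$. If $z=0$, then $z_0\ne0$ and $\tau$ lies in that space, an event of probability at most $q^{-k}$. Each of the at most $q^{2k/3}$ nonzero candidates $z$ lies in the column space of $[B\ \tau]$ with probability at most $q^{1-k}$. So the No case holds with probability tending to one. □

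Next we construct the programs. Fix positive integers $\nu$, $e$ and $M$, and put $r:=2Me$. Let $j$ range over $\{1,\dots,r\}\times\{0,1\}$, and let $c=(j,k)$ with $k=1,\dots,\nu$. The parameter vector is

$$p=\bigl((a_c),(\lambda_c),(u_j)\bigr),\qquad a_c\in\mathbb R^e,\quad\lambda_c,u_j\in\mathbb R.$$

Let $\alpha_{c1},\dots,\alpha_{cr}$ list each entry of $a_c$ and each reciprocal of an entry $M$ times, in the same order for all $c$.

The variables are $t_l$ and $y_{cl}$, $l=1,\dots,r$. With $y_{c0}:=1$, the feasible region $S$ is given by

$$|y_{cl}-y_{c,l-1}|\le t_l,\qquad|y_{cl}-\alpha_{cl}y_{c,l-1}|\le1-t_l,\qquad\tfrac12\le y_{cl}\le2.\tag{2}$$

These constraints are a familiar way of expressing products with binary variables [8]. They imply $0\le t_l\le1$, and each of them involves at most three variables. Writing $y_c:=y_{cr}$, we take

$$f:=\sum_{j=(l,i)}g_i(t_l)\,\phi_j,\qquad\phi_j:=u_j+\sum_{k=1}^{\nu}\bigl(y_{(j,k)}^3+\lambda_{(j,k)}y_{(j,k)}\bigr),\tag{3}$$

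where $g_0(t):=40+(1+t)^2$ and $g_1(t):=40+(2-t)^2$.

Call $p$ *admissible* if all entries of the $a_c$ lie in $[2^{-1/r},2^{1/r}]$ and there are real numbers $\eta_c\in[\frac12,2]$ with

$$\lambda_c=-3\eta_c^2,\qquad\delta_j:=u_j-2\sum_k\eta_{(j,k)}^3\ge0.\tag{4}$$

The numbers $\delta_j$ will select the solution. Each is a sum of $\nu$ square roots in terms of the data, so its vanishing is not an equation of low degree.

**Lemma 8.** *Let $p$ be admissible.*

(i) *For each $\bar t\in\{0,1\}^r$, the polytope $S$ has exactly one point $v(\bar t)$ with $t=\bar t$. At this point $y_c=\prod_l\alpha_{cl}^{\bar t_l}$.*

(ii) *The function $f$ is convex on $S$.*

(iii) *Suppose that $y_c=\eta_c$ at $v(\bar t)$ for all $c$. Suppose also that $\delta_{(l,i)}=\delta>0$ for $i=\bar t_l$, and $\delta_{(l,i)}=0$ otherwise. Then $v(\bar t)$ is the unique solution and the MPS property holds.*

**Proof.** (i) The constraints force $y_{cl}=\alpha_{cl}^{\bar t_l}y_{c,l-1}$. These partial products lie in $[\frac12,2]$. The remaining inequalities hold because $|\alpha_{cl}-1|\le\frac12$.

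(ii) Consider one term $g(t)\phi$ of (3), and drop the index $j$. By (4),

$$\phi=\delta+\sum_k(y_k-\eta_k)^2(y_k+2\eta_k).\tag{5}$$

Its partial derivatives are $3(y_k^2-\eta_k^2)$, and its Hessian is diagonal with entries $6y_k>0$. On $S$ we have $\eta_k\le4y_k$, and hence $(y_k+\eta_k)^2\le3y_k(y_k+2\eta_k)$. Therefore

$$\langle\nabla\phi,(\nabla^2\phi)^{-1}\nabla\phi\rangle=\sum_k\frac{3(y_k-\eta_k)^2(y_k+\eta_k)^2}{2y_k}\le\tfrac92\phi.$$

On $[0,1]$ we have $g''=2$ and $g'^2/g\le\frac25$. So the Schur complement of $g\nabla^2\phi$ in the Hessian of $g\phi$ is at least $2\phi-\frac25\cdot\frac92\phi\ge0$. Each term of (3) is thus convex on $S$.

(iii) By (5), $\phi_j=\delta_j$ and $\nabla\phi_j=0$ at $v:=v(\bar t)$. Since $g_0'(0)=2$ and $g_1'(1)=-2$,

$$\langle\nabla f(v),x-v\rangle=2\delta\sum_l|t_l-\bar t_l|\qquad\forall x\in S.$$

By (i), $v$ is the only minimizer of this linear function on $S$. By (ii), it is also the only minimizer of $f$. □

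We can now prove the principal result. Let $\mathcal C$ be the class of programs (1) in which $S$ is a nonempty polytope, each constraint involves at most three variables, and $f$ is a rational polynomial of degree at most five that is convex on $S$. The input is $A$, $b$ and the list of coefficients of $f$.

**Theorem 9.** *Suppose that an algorithm is strongly polynomial on $\mathcal C$ in the sense of Definition 1. Suppose that for each program in $\mathcal C$ with the MPS property and a unique solution $\bar x$, it returns a point $x$ with $\|x-\bar x\|\le\frac13$. Then $\mathrm{SR}(C)$ is solvable in randomized polynomial time for some $C$.*

**Proof.** Let $(\nu,G,h)$ be an instance. The constant $C$ is chosen below and depends only on the algorithm. We may assume that $\nu$ is large.

*Reduction to small entries.* Write $G=\sum_{i=0}^{\nu-1}2^iG_i$ and $h=\sum_{i=0}^{\nu-1}2^ih_i$ with entries in $\{0,\pm1\}$. Introduce vectors of carries $\gamma_i$, with $\gamma_0=\gamma_\nu=0$, and consider

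$$G_iz+\gamma_i-2\gamma_{i+1}=z_0h_i,\qquad i=0,\dots,\nu-1.\tag{6}$$

Summing with weights $2^i$ gives $Gz=z_0h$. Conversely, each integer solution of $Gz=z_0h$ extends uniquely to a solution of (6). The carries are integers because

$$2^i\gamma_i=\sum_{l<i}2^l(G_lz-z_0h_l)=-\sum_{l\ge i}2^l(G_lz-z_0h_l).$$

Write (6) as $R\hat z=z_0w$, where $\hat z=(z,\gamma_1,\dots,\gamma_{\nu-1})$. Here $R\in\mathbb Z^{d\times e}$ with $d,e\le\nu^2$, and the entries of $R$ and $w$ are at most $2$ in absolute value. Put $M:=\nu^2+2$. The two cases give:

(Yes) $R\hat z=w$ has an integer solution with $\|\hat z\|<M$.

(No) $R\hat z=z_0w$ has no integer solution with $0<\|(\hat z,z_0)\|\le\nu^C$.

*The procedure.* Consider the algorithm that takes $p$, forms the data of (2) and (3), and then runs the given algorithm. By Lemma 8, admissible rational parameters give programs in $\mathcal C$. So there are bounds $T$, polynomial in $\nu$, and $\sigma(L')$, polynomial in $\nu+L'$, for its steps and lengths on admissible parameters.

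Put $\ell:=2T+\nu$. For each $c$, choose a vector $\theta_c\in\mathbb Q^d$. All entries are drawn independently and uniformly from $1+2^{-2\ell}\{1,\dots,2^\ell\}$. With $R^i$ the $i$th column of $R$, define $p^0$ by

$$a_{ci}:=\theta_c^{R^i},\qquad\eta_c:=\theta_c^{\,w},\qquad\lambda_c:=-3\eta_c^2,\qquad u_j:=2\sum_k\eta_{(j,k)}^3.\tag{7}$$

The length of $p^0$ is at most some $L\ge\nu$ that is polynomial in $\nu$.

The numbers $a_{ci}$ and $\eta_c$ lie within $O(\nu^22^{-\nu})$ of $1$. At $p^0$ all $\delta_j$ vanish, and increasing $\lambda_c$ or $u_j$ cannot decrease them. Hence the whole cube $p^0+[0,2^{-L}]^N$ is admissible, and Lemma 5 applies with a bound $D$ polynomial in $\nu$. Choose $C$ so that $5D\le\nu^C$ for large $\nu$. For large $\nu$ we also have $D<2^\nu$.

Run the algorithm at $p^0$, and answer Yes exactly when a proper tie occurs. The run takes polynomial time on a Turing machine. For each test with outcome zero, keeping numerators and denominators separately gives a straight-line program of polynomial size for a numerator of its function. Whether this polynomial vanishes identically can be decided in randomized polynomial time, with exponentially small error [13, 18].

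*The Yes case.* By (7), $a_c^{\hat z}=\theta_c^{R\hat z}=\eta_c$ for every $c$. Choose $\bar t\in\{0,1\}^r$ to select $|\hat z_i|$ copies of $a_{ci}$ or of its reciprocal, according to the sign of $\hat z_i$. Since $\|\hat z\|<M$, we obtain a second vector $\bar t'$ by selecting one more copy each of $a_{c1}$ and $1/a_{c1}$. At both $v(\bar t)$ and $v(\bar t')$ we have $y_c=\eta_c$ for all $c$.

Add a rational $\delta>0$ to the parameters $u_{(l,\bar t_l)}$, $l=1,\dots,r$. This leaves $S$ unchanged, and by Lemma 8(iii) the output must lie within $\frac13$ of $v(\bar t)$. The corresponding perturbation for $\bar t'$ gives an output within $\frac13$ of $v(\bar t')$. These vertices are at distance at least $1$, while both inputs tend to $p^0$ as $\delta\to0$. The output is therefore discontinuous at $p^0$, so a proper tie occurs.

*The No case.* Let $P(a,\lambda,u)$ be a nonzero polynomial of degree at most $D$ in each variable. We claim that the substitution (7) turns it into a nonzero Laurent polynomial in $\theta$.

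First treat $a$ and $\eta$ as independent variables, and let $\tilde P(a,\eta)$ be the result of substituting for $\lambda$ and $u$. Suppose that $\tilde P=0$. For $\eta$ in a nonempty open set, the $2^\nu$ sums $2\sum_k\pm\eta_{(j,k)}^3$ are distinct for each $j$. Changing signs in $\eta$ does not change $\lambda$. So $P(a,\lambda,\cdot)$ vanishes on a grid with $2^\nu>D$ values in each coordinate, and is zero. This holds on an open set of $(a,\lambda)$, which contradicts $P\ne0$.

Thus $\tilde P\ne0$, and it has degree at most $5D$ in each variable. Suppose that two of its monomials become equal under (7). For each $c$, the difference $(\hat z,-z_0)$ of their exponents in $(a_c,\eta_c)$ satisfies

$$R\hat z=z_0w,\qquad\|(\hat z,z_0)\|\le5D\le\nu^C.$$

It is therefore zero. Distinct monomials remain distinct, which proves the claim.

After multiplication by a monomial, the resulting Laurent polynomial is a polynomial whose degree is polynomial in $\nu$. By [18], it vanishes at the random $\theta$ with probability at most $\nu^{O(1)}2^{-\ell}$.

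By Lemma 5, a proper tie requires $P(p^0)=0$ for the reduced numerator $P$ of some test in the tree, with $P$ nonzero and of degree at most $D$ in each variable. The tree does not depend on $\theta$. In the spirit of [11], we sum over all its tests. A proper tie has probability at most $3^T\nu^{O(1)}2^{-\ell}\le\nu^{O(1)}2^{-\nu}$, which tends to zero. □

The objective (3) is convex on $S$ but not on $\mathbb R^n$, and we do not settle the case of polynomials that are convex everywhere. For the smooth convex functions on $\mathbb R^n$ considered in [6], accessed as in Theorem 3, the conclusion does hold.

**Theorem 10.** *Consider an algorithm that is given $A$, $b$ and an oracle for $\nabla f$, where $S$ is a nonempty polytope and $f$ is convex and infinitely differentiable on $\mathbb R^n$. Suppose that the following hold whenever the gradients it receives are rational.*

(i) *The number of steps and evaluations is polynomial in $m+n$.*

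(ii) *All lengths are polynomial in the size of $(A,b)$ and the lengths of the gradients received.*

(iii) *A solution is returned if the MPS property holds.*

*Then $\mathrm{SR}(C)$ is solvable in randomized polynomial time for some $C$.*

**Proof.** Follow the proof of Theorem 9 with a single index $c$, the polytope (2), and the parameters $p=(a_c,\eta_c)$ chosen as in (7). Answer each query by $\operatorname{sign}(y_c-\eta_c)$ times the unit vector of the variable $y_c$. This takes a subtraction and a test.

Any finite set of these answers agrees with the gradient of the convolution of $|y_c-\eta_c|$ with a smooth, even probability density of sufficiently small support. So (i) and (ii) provide the bounds $T$ and $\sigma$. The No case is as before, with $\tilde P=P$.

In the Yes case, suppose that no proper tie occurs. Along the path, each query point is a rational function of $a_c$ alone. Thus $y_c-\eta_c$ is never identically zero, and no query has $y_c=\eta_c$. For $\bar t$ as before, convolve

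$$\max\Bigl\{|y_c-\eta_c|,\ \delta\Bigl(1+\sum_{\bar t_l=0}t_l+\sum_{\bar t_l=1}(1-t_l)\Bigr)\Bigr\}$$

with such a density, taking first $\delta$ and then the support small. The resulting function is smooth and convex. It equals the first term near every query and the second term near $v(\bar t)$. Hence it gives the same answers, has the MPS property, and has $v(\bar t)$ as its only minimizer on $S$.

The same construction for $\bar t'$ produces the same run and a different unique solution. This contradicts (iii). □

Combining the two theorems with Lemma 7 gives our final statement.

**Corollary 11.** *If learning with errors is hard for polynomial moduli, then no algorithm satisfies the hypotheses of Theorem 9 or of Theorem 10. In particular, the members of $\mathcal C$ with the MPS property are solvable exactly in polynomial time, but not by any algorithm that is strongly polynomial on $\mathcal C$ in the sense of Definition 1.* □

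## References

[1] F.A. Al-Khayyal and J. Kyparisis, "Finite convergence of algorithms for nonlinear programs and variational inequalities," *Journal of Optimization Theory and Applications* 70 (1991) 319–332.

[2] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Mathematical Journal* 59 (1989) 337–357.

[3] I.M. Bomze, F. Rinaldi and D. Zeffiro, "Active set complexity of the away-step Frank–Wolfe algorithm," *SIAM Journal on Optimization* 30 (2020) 2470–2500.

[4] J.V. Burke and M.C. Ferris, "Weak sharp minima in mathematical programming," *SIAM Journal on Control and Optimization* 31 (1993) 1340–1359.

[5] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).

[6] M.C. Ferris and O.L. Mangasarian, "Minimum principle sufficiency," *Mathematical Programming* 57 (1992) 1–14.

[7] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica* 7 (1987) 49–65.

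[8] F. Glover, "Improved linear integer programming formulations of nonlinear integer problems," *Management Science* 22 (1975) 455–460.

[9] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm," *Mathematical Programming* 46 (1990) 225–236.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[11] J. Heintz and C.-P. Schnorr, "Testing polynomials which are easy to compute," in: *Proceedings of the 12th ACM Symposium on Theory of Computing* (1980) pp. 262–272.

[12] D.S. Hochbaum, "Lower and upper bounds for the allocation problem and other nonlinear optimization problems," *Mathematics of Operations Research* 19 (1994) 390–409.

[13] O.H. Ibarra and S. Moran, "Probabilistic algorithms for deciding equivalence of straight-line programs," *Journal of the ACM* 30 (1983) 217–228.

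[14] H. Jiang, "Minimizing convex functions with rational minimizers," *Journal of the ACM* 70(1) (2023).

[15] P. Koiran, "A weak version of the Blum, Shub, and Smale model," *Journal of Computer and System Sciences* 54 (1997) 177–189.

[16] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *Journal of the ACM* 56(6) (2009) Article 34.

[17] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials," *Journal of Complexity* 3 (1987) 90–113.

[18] J.T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *Journal of the ACM* 27 (1980) 701–717.

[19] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[20] L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM Journal on Computing* 45 (2016) 1729–1761.

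[21] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).
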